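# The Number of Active Set Changes of a Primal-Dual Type Algorithm for Linear Programs Is Independent of the Cost and the Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the primal-dual type algorithm of Yu and Neely on linear programs with box constraints, where it coincides with the primal-dual hybrid gradient method. Each virtual queue update takes one of two branches, and each projection either clips a coordinate or leaves it alone. These choices form the active set. It was recently proved that the active set eventually stops changing when the program has a solution, but the known time bounds deteriorate as the limit point approaches degeneracy. This paper asks how many times the active set can change in an entire run. The number is at most $K(1+\log\kappa)$, where $\kappa$ is the aspect ratio of the box and $K$ depends only on the constraint matrix and the step size. The bound holds for every cost, right-hand side and starting point, whether or not the program is feasible. The logarithm is necessary. For feasible programs, the result also gives an identification time that involves no complementarity margin.

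## I. Introduction

Let $A$ be an $m\times n$ matrix, and consider the linear program

$$
\begin{aligned}
\text{minimize:}\quad & c^Tx\\
\text{subject to:}\quad & g(x)=Ax-b\le 0,\\
& x\in X=\{x: x^{\min}\le x\le x^{\max}\},
\end{aligned}\tag{1}
$$

where $x^{\min}_i<x^{\max}_i$ are finite. Let $R$ be the diameter of $X$ and $w$ the length of its shortest side. The *aspect ratio* of $X$ is $\kappa=R/w$. The only standing assumption concerns the step size $\gamma$.

**Assumption 1.** $\gamma>0$ and $\gamma\|A\|_2^2<1$.

This is the step size rule of [1] for linear programs, without its endpoint. Feasibility and nondegeneracy of (1) are not assumed.

### A. The Virtual Queue Algorithm

Applied to (1), the algorithm of Yu and Neely [1] reads as follows.

> **Algorithm 1.** Choose $x(-1)\in X$ and $Q(0)\ge -g(x(-1))$. For $t=0,1,2,\ldots$, set
> $$x(t)=\mathcal P_X\Big[x(t-1)-\gamma\big(c+A^T[Q(t)+g(x(t-1))]\big)\Big],$$
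> $$Q_k(t+1)=\max\{-g_k(x(t)),\;Q_k(t)+g_k(x(t))\},\qquad k=1,\ldots,m.$$

The *standard initialization*, used in [1], is $Q_k(0)=\max\{0,-g_k(x(-1))\}$.

The *active set* at time $t$ consists of the box bounds attained by $x(t-1)$ and the constraints $k$ with $Q_k(t)=-g_k(x(t-1))$. It records which coordinates sit on a bound and which queues took the first branch of the maximum.

The $O(1/t)$ analysis in [1] covers both branches with one drift inequality, so it does not see which branch is taken. Yet the algorithm is an explicit linear recurrence for as long as the active set stays the same. This raises the question studied here: *how many times can the active set change?*

### B. Active Set Identification

On (1), Algorithm 1 is the primal-dual hybrid gradient method (PDHG) [2] in different variables. Liu and Lu [3] divide a run of PDHG into *phases* with a constant active set, and show that each phase is a spiral around a ray.

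Finiteness of the number of phases was first proved under strict complementarity [4]. An analogous nondegeneracy condition gives it for infeasible programs [5]. Lu and Yang [6] bound the time needed to identify the nondegenerate indices without this condition; see also [7]. Their bound grows as the smallest positive variable or reduced cost at the limit point tends to zero. This margin depends on the starting point and can be arbitrarily small for one fixed program. Most recently, [8] proved by a power series argument that the degenerate indices settle once the others have been identified.

These results work near the limit of the run. They bound the number of phases only through the identification time, which depends on $b$, $c$ and the start.

### C. New Results

This paper bounds the number of phases in the whole run.

1. The active set changes at most $K(1+\log\kappa)$ times, where $K$ depends only on $A$ and $\gamma$ (Theorem 2). For PDHG in standard form, the bound is simply $K$ (Remark 1).
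2. The factor $\log\kappa$ is necessary, and $K$ cannot be replaced by a function of $n$ and $m$ (Section IV).
3. For feasible programs, the time of the last change has a bound with no complementarity margin. For integer data it is $K(R+\|\lambda^*\|_2)$, where $\lambda^*$ is a Lagrange multiplier vector, and this order is optimal (Theorem 3).

Bounds that depend only on the constraint matrix are known for Tardos's algorithm [9] and for the layered-step interior point method of Vavasis and Ye [10]. To our knowledge, none was known for the number of phases of PDHG. Our constant $K$ is large and is not optimized.

The induction over epochs in Section III is modeled on arguments for products of projections [11], [12]. Lemma 8 uses geometrically weighted sums and can be seen as a finite-horizon counterpart of the power series in [8].

## II. Preliminaries and Basic Analysis

This section rewrites Algorithm 1 as a proximal point iteration and collects its basic properties.

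### A. Preliminaries

Put $\lambda(t)=Q(t)+g(x(t-1))\ge0$. Algorithm 1 becomes

$$
\begin{aligned}
x(t)&=\mathcal P_X[x(t-1)-\gamma(c+A^T\lambda(t))],\\
\lambda(t+1)&=[\lambda(t)+2g(x(t))-g(x(t-1))]_+ .
\end{aligned}\tag{2}
$$

Define $z_t=(x(t-1),\lambda(t))$, $Z=X\times\mathbb R^m_+$, $q=(c,b)$ and

$$
M=\begin{bmatrix}I/\gamma&-A^T\\-A&I\end{bmatrix},\qquad S=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix}.
$$

As in [13], the optimality conditions of the two projections in (2) are

$$
M(z_t-z_{t-1})+Sz_t+q+\nu_t=0,\qquad z_t\in Z,\quad \nu_t\in\mathcal N_Z(z_t), \tag{3}
$$

where $\mathcal N_Z$ is the normal cone. Assumption 1 makes $M$ positive definite. The fixed points of (3) are the optimal primal-dual pairs of (1).

The induction below changes the box and deletes coordinates. We therefore study (3) for any symmetric positive definite $M$ and any skew-symmetric $S$, both of size $N\times N$.

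**Definition 1.** An *instance* is a vector $q$ together with a product $Z$ of closed, possibly unbounded, intervals of positive length. The finite endpoints are its *bounds*. The set of coordinates with at least one bound is $\mathcal B$, and $w\in(0,\infty]$ is the least length of the intervals.

A *trajectory* is a sequence $z_0,\ldots,z_T\in Z$ that satisfies (3) for $1\le t\le T$. Its *active set* $P_t$ is the set of bounds attained by $z_t$. A bound *switches at step $t$* if it lies in exactly one of $P_t$ and $P_{t+1}$.

Write $\langle y,y'\rangle=y^TMy'$ and $\|y\|=\langle y,y\rangle^{1/2}$. Orthogonality refers to this inner product, for which $G=M^{-1}S$ is skew-adjoint. Put $J=(I+G)^{-1}$.

The *velocity* is $v_t=z_t-z_{t-1}$, and $r_t=\|v_t\|$. For $1\le s\le s'\le T$, define

$$
\mu(s,s')=\max_{s\le t<s'}\|v_{t+1}-v_t\|,\qquad \omega(s,s')=\sum_{s\le t<s'}\|v_{t+1}-v_t\|,
$$

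both zero when $s=s'$. Let $\sigma(s,s')$ be the number of $t\in[s,s')$ with $P_{t+1}\ne P_t$.

The symbols $K\ge1$ and $\rho\in(0,1)$ denote constants that depend only on $M$ and $S$ and may change from line to line. We often use the fact that $\|y\|\le K\|\Phi y\|_2$ on a subspace where a linear map $\Phi$ is injective. The maps and subspaces involved are determined by $M$, $S$ and sets of coordinates, so there are finitely many of them.

### B. Properties of the Velocity

Subtracting consecutive copies of (3) gives

$$
\nu_{t+1}-\nu_t=-Sv_{t+1}-M(v_{t+1}-v_t). \tag{4}
$$

**Lemma 1.** The distance between two trajectories of one instance is nonincreasing. Moreover, $r_t$ is nonincreasing and $\mu(s,s')^2\le r_s^2-r_{s'}^2$.

*Proof.* Let $y_t$ be the difference of two trajectories. Subtract their equations and multiply by $y_t^T$. Since $S$ is skew-symmetric and $\mathcal N_Z$ is monotone, $\langle y_t-y_{t-1},y_t\rangle\le0$. Equivalently,
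$$\|y_t\|^2+\|y_t-y_{t-1}\|^2\le\|y_{t-1}\|^2.$$
Apply this to a trajectory and its shift by one step to obtain the remaining claims. ∎

For an active set $P$, let $F_P$ be the subspace of vectors $y$ such that $y_i=0$ when coordinate $i$ has a bound in $P$, and $(Sy)_i=0$ otherwise.

**Lemma 2.** For each $P$ there is a vector $d_P\in F_P$, depending only on $P$ and the instance, that is the orthogonal projection of $v_t$ onto $F_P$ whenever $P_t=P$. In particular, $r_t\ge\|d_{P_t}\|$.

*Proof.* Let $P_t=P$ and $y\in F_P$. The vectors $y$ and $\nu_t$ have disjoint supports, so (3) gives

$$
\langle y,v_t\rangle=(Sy)^Tz_t-y^Tq. \tag{5}
$$

The right side involves only those coordinates of $z_t$ that are fixed by $P$. It therefore defines $d_P$. ∎

The vector $d_P$ is the ray direction of [3].

**Lemma 3.** Let $s\le t<s'$ and $\omega=\omega(s,s')$, and let $v$ be any of $v_s,\ldots,v_{s'}$.

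1. If coordinate $i$ is at no bound at times $t$ and $t+1$, then $|(Sv)_i|\le K\omega$.
2. If it is at the same bound at times $t$ and $t+1$, then $|v_i|\le K\omega$.
3. If one of its bounds switches at two steps in $[s,s')$, then both inequalities hold.

*Proof.* By (4), every $\tau\in[s,s')$ satisfies

$$
\|v_{\tau+1}-v\|\le\omega,\qquad \|\nu_{\tau+1}-\nu_\tau+Sv\|\le K\omega. \tag{6}
$$

In part 1, $(\nu_{t+1}-\nu_t)_i=0$. In part 2, $v_{t+1,i}=0$. Both parts follow from (6).

In part 3, the bound becomes active at one step and inactive at another. The numbers $v_{\tau+1,i}$ at these two steps are nonzero and have opposite signs. By monotonicity of the normal cone of an interval, $(\nu_{\tau+1}-\nu_\tau)_i$ is nonnegative at one of the steps and nonpositive at the other. Now apply (6). ∎

### C. Two Reductions

**Lemma 4.** Suppose some bound has the same status at $z_s,\ldots,z_{s'}$. Then these points, possibly with one coordinate deleted, form a trajectory of an instance with fewer bounds. Its matrices are principal submatrices of $M$ and $S$, and its $w$ is no smaller. Its switches and the norms of its velocity differences are unchanged.

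*Proof.* If the bound is inactive, remove it. If it is active, the corresponding coordinate is constant. Delete that coordinate and absorb its contribution to $Sz_t$ into $q$. ∎

The second reduction removes the motion that the bounds cannot detect. Define

$$
V=\{y:(G^jy)_i=0\text{ for all }i\in\mathcal B,\ j\ge0\},\qquad W=V^\perp .
$$

A trajectory is *reduced* if it lies in $W$.

**Lemma 5.** The orthogonal projection of a trajectory onto $W$ is a reduced trajectory with the same box and the same active sets, for a different $q$. Its projection onto $V$ is a trajectory of an instance without bounds.

*Proof.* The subspace $V$ is invariant under $G$. So is $W$, because $G$ is skew-adjoint. Since $\nu_t$ is supported on $\mathcal B$, we have $M^{-1}\nu_t\in W$. Now project the equation
$$v_t+Gz_t+M^{-1}q+M^{-1}\nu_t=0$$
onto $W$ and onto $V$. Projection onto $W$ leaves the coordinates in $\mathcal B$ unchanged, so it preserves membership in $Z$, the active set and the normal cone. ∎

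## III. Active Set Analysis of Algorithm 1

For a trajectory with at least one bound, put $\tau_0=1$. Let $\tau_{j+1}$ be the first time at which every bound has switched at some step in $[\tau_j,\tau_{j+1})$. The intervals $[\tau_j,\tau_{j+1}]$ are the *complete epochs*. The remaining interval, which ends at $T$, is the *incomplete epoch*.

Once the last time of an epoch is removed, some bound keeps its status throughout. By Lemma 4, an induction hypothesis on the number of bounds therefore covers all steps of an epoch except its first and last.

### A. An Upper Bound on the Variation of the Velocity

**Lemma 6.** Every trajectory satisfies $\omega(s,s')\le K\mu(s,s')$. If the trajectory is reduced and $\tau_{j+2}$ exists, then also

$$
r_{\tau_j}\le K\mu(\tau_j,\tau_{j+2}),\qquad r_{\tau_{j+2}}\le\rho\, r_{\tau_j}. \tag{7}
$$

*Proof.* We use induction on the number of bounds, for all principal submatrices at once. Segments of trajectories are trajectories, so in the first claim we may take $[s,s']=[1,T]$.

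Without bounds, $v_{t+1}=Jv_t$. The differences $v_{t+1}-v_t=-Gv_{t+1}$ obey the same recurrence and lie in the range of $G$. On that range $G$ is injective and $\|(I+G)y\|^2=\|y\|^2+\|Gy\|^2$. Hence the differences decay geometrically, which proves the claim.

Now suppose there is at least one bound. By Lemma 5 and the case just treated, we may assume that the trajectory is reduced. The induction hypothesis gives $\omega\le K\mu$ on each epoch. This finishes the proof if there are fewer than two complete epochs.

Otherwise, consider two consecutive complete epochs. Every bound switches at least twice in them. The map $y\mapsto(Sy,y_{\mathcal B})$ is injective on $W$, since its kernel lies in $V$. With $v=v_{\tau_j}$, we obtain

$$
r_{\tau_j}\le K\big(\|Sv\|_2+\|v_{\mathcal B}\|_2\big)\overset{(a)}{\le}K\omega(\tau_j,\tau_{j+2})\overset{(b)}{\le}K\mu(\tau_j,\tau_{j+2}).
$$

Here (a) uses part 3 of Lemma 3 for coordinates in $\mathcal B$ and part 1 for the others, and (b) uses the bound on each epoch. Lemma 1 now gives $r_{\tau_{j+2}}^2\le(1-K^{-2})r_{\tau_j}^2$, which proves (7).

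By Lemma 1, the epoch starting at $\tau_j$ has $\mu\le r_{\tau_j}$. Summing over the epochs and using both parts of (7) yields
$$\omega(1,T)\le K\sum_j r_{\tau_j}\le Kr_1\le K\mu(1,T).\qquad∎$$

Call a time $t$ *steady* if $r_t\le2\|d_{P_t}\|$. Away from steady times, the velocity decays geometrically however often the active set changes.

**Lemma 7.** If $[s,s']$ contains no steady time, then $r_{s'}\le K\rho^{s'-s}r_s$.

*Proof.* Let $p\le2N$ be the number of bounds. Since $r_t$ is nonincreasing, it suffices to prove $r_{s'}\le\rho r_s$ when $s'=s+p+1$.

The bounds that switch exactly once in this window occupy at most $p$ of its $p+1$ steps. Choose another step $t$. Any bound that switches at $t$ switches at least twice in the window.

By Lemma 3, $v_t$ then satisfies every defining equation of $F_{P_t}$ up to an error $K\omega(s,s')$. Its distance to $F_{P_t}$ is therefore at most $K\omega(s,s')$, and

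$$
r_{s'}\le r_t\overset{(a)}{\le}2\|v_t-d_{P_t}\|\overset{(b)}{\le}K\mu(s,s')\overset{(c)}{\le}K\sqrt{r_s^2-r_{s'}^2}.
$$

Here (a) holds because $t$ is not steady, (b) uses Lemmas 2 and 6, and (c) uses Lemma 1. Rearranging gives the claim. ∎

### B. Motion Near a Corner

Geometric decay still allows switching at smaller and smaller scales around a point where all bounds meet. The next lemma limits the duration of such motion.

**Lemma 8.** Let $K_0\ge1$ and $\rho_0\in(0,1)$. Consider a reduced trajectory of an instance in which each $i\in\mathcal B$ has exactly one bound $e_i$. Put
$$\phi_t=\sum_{i\in\mathcal B}\big(|z_{t,i}-e_i|+|\nu_{t,i}|\big).$$
Suppose that

$$
0<r_t\le K_0\rho_0^{\,t-s}r_s,\qquad \phi_t\le K_0r_t\qquad(1\le s\le t\le T). \tag{8}
$$

Then $T$ is bounded by a constant depending only on $M,S,K_0,\rho_0$.

*Proof.* In this proof, constants may also depend on $K_0$ and $\rho_0$.

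Let $z^\circ$ equal $e_i$ on each $i\in\mathcal B$ and agree with $z_T$ elsewhere. Put $u_t=z_t-z^\circ$ and $q^\circ=Sz^\circ+q$. Then

$$
M(u_t-u_{t-1})+Su_t+q^\circ+\nu_t=0. \tag{9}
$$

The set $Z-z^\circ$ is a product of lines and half-lines, and every $\nu_t$ lies in its polar cone. Thus $u_s^T\nu_t\le0$ for all $s$ and $t$. For $i\in\mathcal B$, each of the sequences $u_{t,i}$ and $\nu_{t,i}$ has a constant weak sign.

Summing the velocities from $t$ to $T$ and using (8) gives the first estimate below. Equation (9) at time $T$ gives the second:

$$
\|u_t\|+\|u_{t-1}\|\le Kr_t,\qquad \|q^\circ\|\le Kr_T. \tag{10}
$$

*Step 1: the decay rate is bounded.* Multiply (9) by $u_{t-1}^T$ and use $u_{t-1}^T\nu_t\le0$. This gives $\|u_{t-1}\|\le K(\|u_t\|+r_T)$. Also, $\|u_t\|\le Kr_{t+1}$ by (10). Hence there is a constant $K_1\ge\rho_0^{-1/2}$ with

$$
r_t\le\|u_t\|+\|u_{t-1}\|\le K_1r_{t+1}\qquad(1\le t<T). \tag{11}
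$$

*Step 2: the bounded coordinates control the velocity.* By (4),
$$v_{t+1}=Jv_t-JM^{-1}(\nu_{t+1}-\nu_t).$$
Moreover, $\|\nu_t\|\le K\phi_t$, and $|v_{t+1,i}|\le\phi_t+\phi_{t+1}$ for $i\in\mathcal B$. It follows that
$$\|(J^jv_t)_{\mathcal B}\|_2\le K(\phi_t+\cdots+\phi_{t+N})\qquad(1\le j\le N).$$

Suppose $(J^jy)_{\mathcal B}=0$ for $1\le j\le N$. Since $J$ is invertible, the Cayley–Hamilton theorem extends this to all integers $j$. As $G=J^{-1}-I$, we get $y\in V$. Because $v_t\in W$, we conclude that

$$
r_t\le K(\phi_t+\cdots+\phi_{t+N})\qquad(1\le t\le T-N). \tag{12}
$$

*Step 3: a weighted estimate.* Fix $\zeta\in[\rho_0^{-1/2},K_1]$ and $1\le s\le s'\le T$. Put
$$U=\sum_{t=s}^{s'}\zeta^tu_t,\qquad Y=\sum_{t=s}^{s'}\zeta^t\nu_t.$$
Summing (9) with weights $\zeta^t$ gives

$$
(\zeta-1)MU-SU-Y=E,\qquad E=M(\zeta^{s'+1}u_{s'}-\zeta^su_{s-1})+q^\circ\sum_{t=s}^{s'}\zeta^t. \tag{13}
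$$

By (10) and $r_T\le r_{s'}$, we have $\|E\|\le K(\zeta^sr_s+\zeta^{s'}r_{s'})$, uniformly in $\zeta$. Multiplying (13) by $U^T$ yields

$$
(\zeta-1)\|U\|^2\overset{(a)}{=}U^TY+U^TE\overset{(b)}{\le}K\|U\|\|E\|,
$$

where (a) uses $U^TSU=0$ and (b) uses $U^TY\le0$. Thus $\|U\|\le K\|E\|$, and (13) then gives $\|Y\|\le K\|E\|$.

No cancellation occurs in the coordinates of $U$ and $Y$ indexed by $\mathcal B$. Hence $\sum_{t=s}^{s'}\zeta^t\phi_t\le K\|E\|$. Apply (12) for $t\le s'-N$ and (11) for the last $N$ terms. We obtain a constant $K_2\ge2$ with

$$
\sum_{t=s}^{s'}\zeta^tr_t\le K_2\big(\zeta^sr_s+\zeta^{s'}r_{s'}\big). \tag{14}
$$

*Step 4: the decay rate must keep falling.* Choose an integer $\ell$ such that
$$K_0^{1/(2\ell)}\le\rho_0^{-1/2},\qquad 2K_2(1-1/K_2)^\ell\le\tfrac12.$$
For $\ell<t\le T-\ell$, take $\zeta=(r_{t-\ell}/r_{t+\ell})^{1/(2\ell)}$. By (8) and (11), this lies in $[\rho_0^{-1/2},K_1]$.

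Put $H_j=\sum_{|\tau-t|\le j}\zeta^\tau r_\tau$. For $1\le j\le\ell$, inequality (14) says that $H_j\le K_2(H_j-H_{j-1})$. Therefore

$$
\zeta^tr_t=H_0\le(1-1/K_2)^\ell H_\ell\overset{(a)}{\le}2K_2(1-1/K_2)^\ell\,\zeta^t\sqrt{r_{t-\ell}r_{t+\ell}},
$$

where (a) uses (14) and the choice of $\zeta$. By the choice of $\ell$,
$$\frac{r_{t+\ell}}{r_t}\ge4\,\frac{r_t}{r_{t-\ell}}.$$

So the ratios $r_{1+(j+1)\ell}/r_{1+j\ell}$ increase by a factor of at least $4$ with each $j$. They all lie in $[K_1^{-\ell},1]$. There are thus at most $1+\ell\log_4K_1$ of them, which bounds $T$. ∎

### C. The Number of Active Set Changes

**Theorem 1.** There is a constant $K$, depending only on $M$ and $S$, such that every trajectory of every instance satisfies

$$
\sigma(1,T)\le K\Lambda,\qquad \Lambda=1+\log\max\{1,\mu(1,T)/w\}.
$$

*Proof.* We use induction on the number of bounds. Without bounds there are no switches.

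By Lemma 5, we may assume that the trajectory is reduced, since projection does not increase $\mu$. We may also stop it at its last change of active set, so that $r_t>0$ throughout.

By the induction hypothesis, each epoch contains at most $K\Lambda$ changes. We may therefore assume that there are at least two complete epochs. Then (7) gives $r_1\le K\mu(1,T)$.

*Few epochs contain a steady time.* Suppose $t<t'$ are steady times with the same active set $P$. By Lemma 2,
$$r_{t'}\ge\|d_P\|\ge r_t/2.$$
By (7), at most $K$ complete epochs lie between $t$ and $t'$. There are at most $3^N$ active sets, so at most $K$ epochs contain a steady time. These epochs and the incomplete epoch contribute at most $K\Lambda$ changes in total.

*The other epochs occupy little time.* They form at most $K$ maximal runs of consecutive complete epochs. Let $[a,a'']$ be one such run, and let $[a',a'']$ be its last epoch. That epoch contains at most $K\Lambda$ changes, so it suffices to prove $a'-a\le K\Lambda$.

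By Lemma 7, the velocity decays geometrically on $[a,a'']$. Every bound is active at some time in $[a',a'']$. Thus, for each bound $e$ of each coordinate $i$,

$$
|z_{t,i}-e|\le K\sum_{\tau=t}^{a''}r_\tau\le Kr_t\qquad(a\le t\le a'). \tag{15}
$$

Suppose first that some coordinate has two bounds. Applying (15) to both gives
$$w\le Kr_{a'}\le K\rho^{a'-a}\mu(1,T),$$
and hence $a'-a\le K\Lambda$.

Suppose instead that every coordinate in $\mathcal B$ has exactly one bound. This bound is inactive at some time in $[a',a'']$, and the corresponding coordinate of $\nu$ vanishes then. By (4), $\|\nu_{\tau+1}-\nu_\tau\|\le Kr_\tau$. Summing as in (15) gives $|\nu_{t,i}|\le Kr_t$ for $a\le t\le a'$.

The segment $z_{a-1},\ldots,z_{a'}$ now satisfies (8), with constants depending only on $M$ and $S$. Lemma 8 gives $a'-a\le K$. ∎

**Theorem 2 (Number of Active Set Changes).** Under Assumption 1, there is a constant $K$ depending only on $A$ and $\gamma$ with the following property. For every $b$, $c$, box $X$ and initial state, the active set of Algorithm 1 changes at most
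$$K(1+\log\kappa)$$
times during the entire infinite run.

*Proof.* Put $h_k(t)=2g_k(x(t))-g_k(x(t-1))$. By (2),
$$\lambda_k(t+1)-\lambda_k(t)=\max\{-\lambda_k(t),h_k(t)\}.$$
All values $h_k(t)$ lie in the interval $\mathcal H_k=\{2g_k(x)-g_k(x'):x,x'\in X\}$, whose length is at most $3\|A\|_2R$. There are three cases.

- If $0\in\mathcal H_k$, every increment of $\lambda_k$ has absolute value at most $3\|A\|_2R$.
- If $\mathcal H_k\subset(0,\infty)$, every increment lies in $\mathcal H_k$.
- If $\mathcal H_k\subset(-\infty,0)$, then $\lambda_k$ stays at zero once it gets there. Its bound switches at most once. Before the switch the increments lie in $\mathcal H_k$, and afterward they vanish.

Cut the run at the switches in the third case, which gives at most $m+1$ pieces. Within each piece, consecutive increments of $\lambda_k$ differ by at most $6\|A\|_2R$. The increments of $x$ have Euclidean norm at most $R$. Hence $\mu\le KR$ on each piece.

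Apply Theorem 1 to every finite initial segment of each piece. The cuts and the first steps of the pieces add at most $2m+1$ changes. ∎

**Remark 1.** For a linear program in standard form, PDHG satisfies (3) with $Z=\mathbb R^n_+\times\mathbb R^m$, so $w=\infty$. Theorem 1 then bounds the number of changes by a constant depending only on the matrix and the step sizes. This includes infeasible and unbounded programs. It also includes diagonal preconditioning, provided $M$ is positive definite.

### D. The Time of the Last Change

We first describe a single phase, following [3]. Suppose $P_t=P$ for $s\le t\le s'$, where $s'>s$. Let $\mathcal I$ be the set of coordinates at no bound.

Continue the equation in (3) from $z_s$ for all time, holding the coordinates outside $\mathcal I$ fixed and setting $\nu_{t,\mathcal I}=0$. Call this *affine continuation* $(\tilde z_t,\tilde\nu_t)$. It agrees with the run up to time $s'$.

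Its velocity evolves by the matrix $(I+M_{\mathcal I\mathcal I}^{-1}S_{\mathcal I\mathcal I})^{-1}$, which is normal for our inner product. The fixed space of this matrix corresponds to $F_P$. Its other eigenvalues have the form $1/(1+\mathrm i\theta)$ with $\theta\ne0$ real, so they are nonreal and have modulus less than one. By Lemma 2,

$$
\tilde z_{s+1+j}=z^\sharp+j\,d_P+\sum_\xi\xi^jy_\xi\qquad(j\ge0), \tag{16}
$$

where $\xi$ ranges over these other eigenvalues.

There is a polynomial $\pi(\vartheta)=\sum_{j=0}^L\pi_j\vartheta^j$, with $L\ge N$, all $\pi_j>0$ and $\pi(1)=1$, that vanishes at every such $\xi$ for every $\mathcal I$. To construct it, choose for each $\xi$ an integer $j\ge1$ with $\operatorname{Re}\xi^j\le0$. The polynomial
$$\vartheta^{2j}-2\operatorname{Re}(\xi^j)\vartheta^j+|\xi|^{2j}$$
has nonnegative coefficients and vanishes at $\xi$. Multiply these polynomials together, multiply by a sufficiently long sum $1+\vartheta+\vartheta^2+\cdots$, and normalize. The result depends only on $M$ and $S$.

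**Lemma 9.** There is a constant $K$ such that a phase with $d_P=0$ that lasts $K$ steps never ends.

*Proof.* By the uniqueness implied by Lemma 1, the run equals the affine continuation as long as two kinds of sign conditions hold. The signed distance of each coordinate in $\mathcal I$ from each of its bounds must be positive. For $i\notin\mathcal I$, the suitably signed number $\tilde\nu_{t,i}$ must be nonnegative.

By (3) and (16), each of these quantities has the following form at time $s+1+j$:
$$\psi_j=\psi_\infty+\sum_\xi\beta_\xi\xi^j,$$
with at most $N$ distinct values of $\xi$.

If the phase lasts $L+1$ steps, then $\psi_\infty=\sum_{j=0}^L\pi_j\psi_j$ has the required sign. Also, $0\le\psi_j\le K\psi_\infty$ for $j\le L$. Inverting a Vandermonde matrix gives $|\beta_\xi|\le K\psi_\infty$.

Hence $\psi_j\ge\psi_\infty/2$ for all $j$ beyond some constant $K'$. If the phase lasts $\max\{L,K'\}+1$ steps, all sign conditions therefore hold forever. ∎

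**Theorem 3 (Identification Time).** Suppose Assumption 1 holds and (1) is feasible. Let $z^*=(x^*,\lambda^*)$ be an optimal primal-dual pair and put $D=\|z_0-z^*\|$. Let $\delta$ be the least norm of a nonzero vector $d_P$, or $\infty$ if there is none. Then the active set is constant from a time

$$
T\le K(1+\log\kappa+D/\delta),
$$

where $K$ depends only on $A$ and $\gamma$. The number $\delta$ does not depend on the starting point or on the limit.

If $A$ is rational, the vectors $b,c,x^{\min},x^{\max}$ are integer, and the standard initialization is used, then

$$
T\le K(R+\|\lambda^*\|_2).
$$

*Proof.* By Lemma 1, all iterates lie within distance $D$ of $z^*$.

Fix $\varrho>0$ and consider the times with $\varrho\le r_t<2\varrho$. They are consecutive. By Lemmas 1 and 6, the total variation of the velocity over these times is at most $K\varrho$. They can thus be divided into at most $K$ blocks, each with variation at most $\varrho/2$.

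A block of $\ell$ times moves the iterate by at least $\ell\varrho/2$, so $\ell\le4D/\varrho$. Summing over $\varrho=\delta,2\delta,4\delta,\ldots$ shows that at most $KD/\delta$ times have $r_t\ge\delta$.

After these times, $d_{P_t}=0$ by Lemma 2. By Lemma 9, every later phase except the last has length at most $K$. Theorem 2 bounds the number of these phases and gives the first claim.

For the second claim, choose a basis of $F_P$ consisting of vectors $y$ for which $y$ and $Sy$ are integer. The choice depends only on $A$ and on which coordinates are at a bound. By (5), each $\langle y,d_P\rangle$ is an integer. Hence $\delta\ge1/K$.

Next, $w\ge1$, so $1\le\kappa\le R$. Finally, $\lambda(0)=[g(x(-1))]_+$ has Euclidean norm at most $\|A\|_2R$, because $g(x^*)\le0$. Thus $D\le K(R+\|\lambda^*\|_2)$. ∎

**Remark 2.** Both terms in the last bound are necessary. Take $A=1$ and $\gamma=1/2$.

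- With $c=1$, $b=R$, $X=[0,R]$ and $x(-1)=R$, the iterate needs $2R$ steps to reach its final bound.
- With $c=-\ell$, $b=0$, $X=[-1,1]$ and $x(-1)=1$, we have $\lambda^*=\ell$. The iterate stays on its upper bound for $\ell$ steps and then leaves it.

### E. Exact Solutions and Infeasibility Certificates

Polynomial extrapolation can remove the spiral in (16); compare [14]. Here one set of positive weights serves all programs with a given matrix.

**Corollary 1.** Let $T$ be the start of the last phase, and let $t\ge T$.

1. If (1) is feasible, then $\sum_{j=0}^L\pi_jx(t+j)$ is an exact optimal solution.
2. If (1) is infeasible, then $y=\sum_{j=0}^L\pi_j[\lambda(t+j+1)-\lambda(t+j)]$ satisfies $y\ge0$ and $\min_{x\in X}y^Tg(x)>0$.

*Proof.* Formula (16) holds throughout the last phase.

If (1) is feasible, the run is bounded, so $d_P=0$. The limit $z^\sharp$ is a fixed point, and averaging with the weights $\pi_j$ recovers it exactly.

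If (1) is infeasible, there is no fixed point, so $d_P\ne0$. Averaging the velocities recovers $d_P$. Since $X$ is bounded and $\lambda\ge0$, we have $d_P=(0,y)$ with $y\ge0$.

By (3), $\nu_\tau/\tau\to-Sd_P$. The normal cone is constant during the phase, so $-A^Ty\in\mathcal N_X(x(t))$. Thus $x(t)$ minimizes $y^Tg$ over $X$. Equation (5), applied to $d_P$, gives $y^Tg(x(t))=\|d_P\|^2>0$. ∎

## IV. Lower Bound Examples

Both examples use $n=2$, $m=1$, $\gamma=1$, $b=0$, $x(-1)=0$ and the standard initialization. In this section, $C$ denotes an absolute constant.

### A. Linear Programs with a Thin Box

Take $A=(\tfrac12,\tfrac12)$, $c=(-\tfrac12,-\tfrac12)$ and $X=[-1,1]\times[0,\epsilon]$. Put $\eta(t)=\lambda(t)-1$. As long as neither $x_1$ nor $\lambda$ is clipped,

$$
\begin{bmatrix}x_1(t)\\ \eta(t+1)\end{bmatrix}
=B\begin{bmatrix}x_1(t-1)\\ \eta(t)\end{bmatrix}
+\begin{bmatrix}0\\ x_2(t)-\tfrac12x_2(t-1)\end{bmatrix},
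\qquad B=\begin{bmatrix}1&-\tfrac12\\ \tfrac12&\tfrac12\end{bmatrix}.
$$

We have $B^6=-\tfrac{27}{64}I$. Without the last term, the orbit of $(0,-1)$ continues as

$$
(\tfrac12,-\tfrac12),\ (\tfrac34,0),\ (\tfrac34,\tfrac38),\ (\tfrac9{16},\tfrac9{16}),\ (\tfrac9{32},\tfrac9{16}),\ (0,\tfrac{27}{64}),\ \ldots
$$

It satisfies $|x_1|\le3/4$ and $\eta\ge-1/2$ from the first step on.

The last term has norm at most $\epsilon$, so it moves the orbit by at most $C\epsilon$ at all times. For small $\epsilon$, induction shows that $x_1$ and $\lambda$ are never clipped, and
$$|\eta(6j)+(-27/64)^j|\le C\epsilon.$$

Now $x_2(t)$ is the projection of $x_2(t-1)-\eta(t)/2$ onto $[0,\epsilon]$. Hence $x_2(6j)$ alternates between $\epsilon$ and $0$ while $(27/64)^j\ge(C+2)\epsilon$.

Since $\kappa=\Theta(1/\epsilon)$, the active set changes $\Omega(\log\kappa)$ times for this fixed $A$ and $\gamma$. The dependence on $\kappa$ in Theorem 2 is therefore sharp.

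### B. Linear Programs with Small Coefficients

For small $\alpha>0$, take $A=(\alpha,\alpha^2)$, $c=(-\alpha,-\alpha^2/2)$ and the square $X=[-2,2]\times[0,4]$.

Let $\Psi$ be one step of (2) for the program with $x_2$ deleted. By Lemma 1, $\Psi$ is nonexpansive in a norm that is within a factor of two of the Euclidean norm. The two sequences
$$(x_1(t-1),\lambda(t))\qquad\text{and}\qquad(\sin\alpha t,\,1-\cos\alpha t)$$
start at the origin, and each follows $\Psi$ up to an error $O(\alpha^2)$ per step. Hence
$$|\lambda(t)-1+\cos\alpha t|\le C\alpha^2t\le\tfrac1{10}\qquad\text{for }t\le\frac1{10C\alpha^2}.$$

Before projection, the increment of $x_2$ is $\alpha^2(\tfrac12-\lambda(t))$. In the above range, it is within $\alpha^2/10$ of $\alpha^2(\cos\alpha t-\tfrac12)$. In particular, $x_2(t)>0$ whenever $\cos\alpha t>3/5$.

During a half period with $\cos\alpha t>0$, the variable $x_2$ gains at most $(2+o(1))\alpha$. During the next half period, all increments are negative and their sum is at most $-(2+2\pi/5-o(1))\alpha$. By induction, $x_2$ leaves zero and returns to it in every period.

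This gives $\Omega(1/\alpha)$ changes with $\kappa=\sqrt2$. So the constant $K$ must depend on the entries of $A$, and it can be exponential in their bit length.

## V. Conclusion

This paper shows that, for a fixed matrix and step size, the algorithm of Yu and Neely passes through $O(1+\log\kappa)$ phases on every linear program with box constraints. The order is sharp. The cost, the right-hand side and the starting point can make phases long, but they cannot raise their number above this bound. For feasible programs, the result gives an identification time that is independent of the complementarity margin.

The proof uses both the skew symmetry of $S$ and the positive definiteness of $M$. It does not cover quadratic programs or the endpoint $\gamma\|A\|_2^2=1$. The best value of $K$ for structured matrices, such as network matrices, remains open.
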